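# Exactness of the "middle" thermostat scheme beyond the harmonic limit: a converse and anharmonic error bounds at a finite time interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The "middle" thermostat scheme is known to sample the configurational distribution of a harmonic system exactly at every stable time interval. We treat anharmonic systems without expanding in the time interval. We consider $C^2$ potentials on $\mathbb R^d$ with finite canonical second moments of the coordinate and force, and a time interval that is not marginally stable at every configuration. For the Andersen and Langevin thermostats we prove the converse of the harmonic result: exactness at one time interval and one temperature forces the potential to be harmonic. No convexity is assumed. When the Hessian stays within the stability limit, the error of a weighted virial, in any stationary state with finite second moments, is at least a dimension-free constant times the square of an anharmonicity. When, in addition, a logarithmic Sobolev inequality holds and the Hessian varies little relative to the thermostat strength and the stability margin, we bound the relative entropy of the sampled distribution by a quantity that vanishes for harmonic systems. Finally, on a ring we find a different Maxwell-preserving thermostat for which the "middle" scheme samples a family of anharmonic potentials exactly. Deterministic thermostats are not treated.

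## I. Introduction

Molecular dynamics (MD) samples the canonical ensemble by coupling Newton's equations to a thermostat, such as the Andersen thermostat [1], Langevin dynamics, or a Nosé–Hoover chain [2]. A finite time interval $\Delta t$ changes the stationary distribution. The change in the coordinate marginal matters most, because this marginal determines structural properties in MD and thermodynamic estimators in path integral molecular dynamics (PIMD). In practice $\Delta t$ is a sizeable fraction of the stability limit, so results that do not assume it small are of particular use.

Zhang, Liu, Chen, Zheng, Yan and Liu [3] obtained such a result. If a Maxwell-preserving thermostat acts halfway through the coordinate update of the velocity Verlet algorithm, the configurational distribution of a harmonic system is exact at every stable $\Delta t$. With the Langevin thermostat this "middle" scheme is the BAOAB method of Leimkuhler and Matthews [4], which is closely related to the method of Grønbech-Jensen and Farago [5]. Harmonic exactness has since been studied for "virtual" Langevin dynamics [6], general stochastic Verlet methods [7], and thermostats with memory [8, 9]. All these exactness results concern linear forces.

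For anharmonic systems the error has been expanded in powers of $\Delta t$ [4, 10]. Nonasymptotic Wasserstein bounds for BAOAB with strongly convex potentials appear in Refs. [11, 12]. They require $\omega_{\max}\Delta t\le(1-e^{-\gamma\Delta t})/2$, where $\gamma$ is the friction and $\omega_{\max}$ the highest frequency. The stability limit is $\omega_{\max}\Delta t=2$, and these bounds do not vanish for harmonic systems. Another line of work uses the energy drift, shadow work or entropy production of an integrator as a diagnostic [13–16], and we take from it the idea of following the heat given to the bath. Relations between virials and heat currents are known in continuous time [17]. To our knowledge, these works do not determine which potentials are sampled exactly, nor bound the error from both sides in terms of the anharmonicity.

This paper addresses both questions. Section II states the assumptions and describes the thermostats. Section III rewrites the "middle" scheme in terms of a reflection and gives its entropy balance. Section IV presents the converse of the harmonic result, the lower and upper bounds, and a comparison with the "side" and "end" schemes. Section V gives examples, including anharmonic potentials on a ring that are sampled exactly. Section VI concludes, and the longer proofs are in the appendices.

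## II. Stochastic thermostats for molecular dynamics

Consider the Hamiltonian $p^T\mathbf M^{-1}p/2+U(x)$ with $d$ degrees of freedom, a diagonal mass matrix $\mathbf M$, and inverse temperature $\beta$. We work with the reduced quantities

$$\frac{2}{\Delta t}(\beta\mathbf M)^{1/2}x,\qquad \beta^{1/2}\mathbf M^{-1/2}p,\qquad \beta U, \tag{1}$$

and call them $x$, $p$ and $U$ again. In these units $\mathbf M=\beta=1$ and $\Delta t=2$. A local frequency $\omega$ corresponds to the eigenvalue $\omega^2\Delta t^2/4$ of the Hessian $U''$, so the stability limit is the eigenvalue 1.

Write $F=\nabla U$, $\pi=e^{-U}/Z$, and $\varphi$ for the standard Gaussian density, which is the Maxwell distribution. Relative entropy is denoted by $D(\cdot|\cdot)$. Except in the example on a ring, we always assume:

**(U)** $U\in C^2(\mathbb R^d)$, $Z<\infty$, $\langle|x|^2+|F|^2\rangle_\pi<\infty$, and $1-U''(x_*)$ is invertible at some point $x_*$.

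The last condition holds, for instance, if $\Delta t$ is stable at one minimum of $U$.

A thermostat step is a Markov kernel $T(u,dv)$ from the incoming momentum $u$ to the outgoing momentum $v$. We call it *mixing* if it has two properties:

**(T1)** There is $\theta\in[0,1)$ such that $D(\lambda T|\varphi)\le\theta D(\lambda|\varphi)$ for every probability measure $\lambda$. In particular, $T$ preserves $\varphi$.

**(T2)** $T(u,dv)\ge t(u,v)\,dv$ for an everywhere positive measurable function $t$.

We set

$$\kappa=\frac{1+\sqrt\theta}{1-\sqrt\theta}. \tag{2}$$

### 1. Langevin dynamics

Here $v_i=a_iu_i+(1-a_i^2)^{1/2}\eta_i$, with independent standard Gaussians $\eta_i$ and $|a_i|<1$. The usual choice is $a_i=e^{-\gamma_i\Delta t}$. Negative values give the virtual dynamics of Ref. [6].

Let $a=\max|a_i|$. The step factors into a $\varphi$-preserving kernel and an Ornstein–Uhlenbeck step with the common coefficient $a$. The Gaussian logarithmic Sobolev inequality [18] therefore gives (T1) with $\theta=a^2$, and (T2) is clear. For a common friction, $\kappa=\coth(\gamma\Delta t/2)$.

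### 2. Andersen thermostat

Particle $j$ keeps its momentum with probability $a_j=e^{-\nu_j\Delta t}<1$ and otherwise draws a new one, independently of the other particles. Property (T2) holds because all particles may collide at once.

For (T1) we use the usual proof of Shearer's inequality. Let $S$ be the random set of particles that do not collide. By convexity, $D(\lambda T|\varphi)\le\mathbb E\,D(\lambda_S|\varphi_S)$, where the subscript denotes a marginal. Let $d_j$ be the conditional relative entropy of particle $j$ given particles $1,\dots,j-1$. The chain rule and convexity give $D(\lambda_S|\varphi_S)\le\sum_{j\in S}d_j$, while $\sum_jd_j=D(\lambda|\varphi)$. Hence (T1) holds with $\theta=\max a_j$.

For both thermostats, each coordinate satisfies

$$\mathbb E[v_i|u]=a_iu_i,\qquad \mathbb E[v_i^2|u]=b_iu_i^2+1-b_i, \tag{3}$$

with $b_i=a_i^2$ for Langevin and $b_i=a_i$ for Andersen. In particular,

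$$\mathbb E[\,|v|^2\,|\,u]\le\theta|u|^2+d. \tag{4}$$

## III. The thermostat schemes

### 1. The "middle", "side" and "end" schemes

One step of the "middle" scheme is

$$u=p-F(x),\quad y=x+u,\quad v\sim T(u,\cdot),\quad x'=y+v,\quad p'=v-F(x'). \tag{5}$$

The "end" scheme applies the thermostat after a velocity Verlet step. The "side" scheme applies half of it before that step and half after.

We call $U$ *stably harmonic* if

$$U=\tfrac12(x-x_{eq})^TA(x-x_{eq})+\text{const},\qquad 0<A<1.$$

The main result of Ref. [3] is that, for such $U$ and every Maxwell-preserving thermostat, Eq. (5) has the stationary density

$$\rho(x,p)\propto\exp\left[-U(x)-\tfrac12p^T(1-A)^{-1}p\right]. \tag{6}$$

For a general potential, $\langle\cdot\rangle$ denotes an average in a stationary state and $m$ denotes the $x$-marginal of that state. The state has *finite second moments* if $\langle|x|^2+|p|^2+|F|^2\rangle<\infty$. A scheme is *exact* if it has a stationary state with $m=\pi$.

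### 2. Reflection form and entropy balance

Put $G(x)=x-F(x)$. Given the state $(x,p)$, the preceding thermostat step took place at the position $G(x)-p$, and the next takes place at $G(x)+p$. In the variables $(x,y)$, Eq. (5) thus alternates two operations:

- The thermostat step $\mathcal T$ keeps $y$ and replaces $x=y-u$ by $y+v$. It preserves the measure $\varphi(x-y)\,dx\,dy$.
- The reflection $R(x,y)=(x,2G(x)-y)$ keeps $x$. It preserves Lebesgue measure.

This has the form of a proximal sampler [19] in which one conditional draw is replaced by an over-relaxation move [20]. Reflections of the auxiliary variable also occur in recent proximal samplers [21].

In a stationary state let $\mu_-$ and $\mu_+$ be the laws of $(x,y)$ just before and just after $\mathcal T$. Then $\mu_+=\mu_-\mathcal T$ and $\mu_-=R\mu_+$. Both laws have the $x$-marginal $m$ and a common $y$-marginal $r$. Define

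$$\mu_0(dx,dy)=\varphi(x-y)\,dx\,r(dy),\qquad D_\pm=D(\mu_\pm|\mu_0). \tag{7}$$

The mean heat given to the bath per step is

$$Q=\tfrac12\langle|u|^2-|v|^2\rangle=\tfrac12\langle|p-F|^2-|p+F|^2\rangle=-2\langle p\cdot F\rangle. \tag{8}$$

**Proposition 1.** *With a mixing thermostat, the "middle" scheme has at most one stationary state. If that state has finite second moments, then $D_\pm<\infty$, $Q=D_--D_+\ge0$, and*

$$\sqrt{D_-}+\sqrt{D_+}\le\sqrt{\kappa Q}. \tag{9}$$

This is the second law for the scheme. Appendix A proves it without assuming that any entropy is finite.

## IV. Error analysis for a general system at a finite time interval

### 1. The potentials that are sampled exactly

Define the positive weights

$$w_i=\frac{2(1-a_i)}{1+a_i}\ \ \text{(Langevin)},\qquad w_i=\frac{2(1-a_i^2)}{1+6a_i+a_i^2}\ \ \text{(Andersen)}. \tag{10}$$

**Theorem 1.** *Assume (U), and consider the "middle" scheme.*

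*(a) For any mixing thermostat and a stationary state with finite second moments, $Q=0$ if and only if $U$ is stably harmonic. In particular, $x$ and $p$ are independent only in that case.*

*(b) For the Andersen and Langevin thermostats, such a state satisfies*

$$\sum_{i=1}^dw_i\big(\langle x_iF_i\rangle-1\big)=Q. \tag{11}$$

*(c) With the Andersen or Langevin thermostat, the scheme is exact if and only if $U$ is stably harmonic.*

Integration by parts gives $\langle x_iF_i\rangle_\pi=1$. The left side of Eq. (11) is therefore the error of one coordinate-dependent observable, a weighted virial. By (a), this error is strictly positive for every anharmonic potential.

*Proof of (a).* Fix $k\in\mathbb R^d$ and define

$$J_k(x)=k\cdot[F(x+k)-2F(x)+F(x-k)]. \tag{12}$$

Let $s=k\cdot(G(x)-y)$, and for a function $f(s)$ let

$$n_x(f)=\int f(s)\,\varphi(x-y)\,r(dy).$$

Replacing $x$ by $x\pm k$ has two effects. It multiplies $\varphi(x-y)$ by $\exp(\mp s\mp k\cdot F(x)-|k|^2/2)$, and it adds $c_\pm=k\cdot[G(x\pm k)-G(x)]$ to $s$. Hence

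$$e^{|k|^2/2\pm k\cdot F(x)}\,n_{x\pm k}(s)=n_x\big(e^{\mp s}(s+c_\pm)\big).$$

Adding these two equations and using $c_++c_-=-J_k(x)$, we obtain

$$J_k(x)\,n_x(\cosh s)=n_x\big(2s\cosh s+(c_--c_+)\sinh s\big)-\sum_\pm e^{|k|^2/2\pm k\cdot F(x)}\,n_{x\pm k}(s). \tag{13}$$

All the integrals converge because of the Gaussian factor. The right side involves only odd functions of $s$.

Suppose $Q=0$. By Eq. (9), $\mu_+=\mu_-=\mu_0$, so $\mu_0$ is invariant under $R$. Since $R$ keeps $x$ and reverses $s$, the right side of Eq. (13) vanishes for almost every $x$. By continuity, $J_k\equiv0$ for every $k$. The derivative of $U$ along any line is then a continuous function with vanishing second differences, so it is affine. Taking lines through the origin gives $U(x)=U(0)+F(0)\cdot x+x^TAx/2$ with $A=U''(0)$. Since $Z<\infty$, we have $A>0$.

It remains to show $A<1$. Under $\mu_+=\mu_0$, the momentum $v=x-y$ is standard Gaussian and independent of $y$. Thus $\operatorname{Cov}(x)\ge1$ and $\operatorname{Cov}(v,x)=1$. Since $\mu_-=\mu_0$, the next incoming momentum $v-2F(x)$ is standard Gaussian too, so

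$$1=1-4A+4A\operatorname{Cov}(x)A.$$

Hence $A^{-1}=\operatorname{Cov}(x)\ge1$. By (U), $1-A$ is invertible, and so $A<1$.

Next, stationarity of $y$ gives $\langle p\rangle=0$. If $x$ and $p$ are independent, Eq. (8) therefore gives $Q=0$. This applies when $U$ is stably harmonic, because the unique stationary state is then Eq. (6).

*Proof of (b).* Fix a coordinate and drop its index. Put $\Delta=\langle u^2\rangle-1$. By Eq. (3), $\langle v^2\rangle=1+b\Delta$ and $\langle yv\rangle=a\langle yu\rangle$. The positions $y-u$ and $y+v$ have the same second moment, which gives

$$\langle yu\rangle=\frac{(1-b)\Delta}{2(1+a)}.$$

At a given position $x$, the quantity $2F(x)$ is the preceding outgoing momentum minus the next incoming one. Therefore $2\langle xF\rangle=\langle(y+v)v\rangle-\langle(y-u)u\rangle$, that is,

$$\langle xF\rangle-1=\frac{1+3a+3b+ab}{4(1+a)}\,\Delta.$$

Multiplying by the weight in Eq. (10) gives $(1-b)\Delta/2$. This is the contribution of the coordinate to $Q$.

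*Proof of (c).* A stationary state with $m=\pi$ has finite second moments, as shown in Appendix A.3. Eq. (11) then gives $Q=0$, and (a) applies. The other direction is Eq. (6). ∎

### 2. A lower bound in terms of the anharmonicity

The quantity $J_k$ is a finite-difference form of the third derivative $U'''[k,k,k]$. The reduced length 1 is the distance travelled at thermal speed in half a time interval. We measure the anharmonicity on this scale by

$$\mathcal A=\sup_{|k|\le1}\big\langle|J_k(x)|\,\mathbf 1_{\{|k\cdot F(x)|\le1\}}\big\rangle. \tag{14}$$

Let $\mathcal A_\pi$ be the same quantity with the average taken in $\pi$. It vanishes only for harmonic $U$, since the argument along lines needs $J_k(x)=0$ only for small $k$, locally in $x$.

**Theorem 2.** *Assume (U) and $\|U''\|\le1$. For the "middle" scheme with any mixing thermostat, a stationary state with finite second moments satisfies*

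$$Q\ge\frac{\mathcal A^2}{83^2\,\kappa}. \tag{15}$$

*Consequently, either the total variation distance between $m$ and $\pi$ is at least $\mathcal A_\pi/4$, or $Q\ge\mathcal A_\pi^2/(166^2\kappa)$.*

The proof is in Appendix B. For the Andersen and Langevin thermostats, both alternatives are lower bounds on configurational errors, and $\kappa$ does not depend on $d$.

### 3. An upper bound in terms of the anharmonicity

Let $\Omega=\sup_{x,x'}\|U''(x)-U''(x')\|$, and let $L\in[0,\infty]$ be the Lipschitz constant of $U''$ in operator norm. Put

$$\varepsilon=\min\{\Omega\sqrt d,\ L(d+1)\}. \tag{16}$$

A harmonic term in $U$ contributes nothing to $\Omega$, $L$ or $\varepsilon$, however stiff it is. We say that $\pi$ has logarithmic Sobolev constant $\alpha>0$ if

$$D(\lambda|\pi)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\lambda}{d\pi}\Big|^2d\lambda\quad\text{for all }\lambda.$$

This does not require $U$ to be convex.

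**Theorem 3.** *Assume (U), that $\pi$ has logarithmic Sobolev constant $\alpha$, and that for some $\delta\in(0,1)$*

$$-1\le U''\le1-\delta,\qquad 8\kappa\Omega\le\delta^2. \tag{17}$$

*With the Andersen or Langevin thermostat, the "middle" scheme has a unique stationary state. This state has finite second moments, and*

$$Q\le\frac{128\,\kappa\,\varepsilon^2}{\delta^6},\qquad D(m|\pi)\le64\Big(1+\frac2\alpha\Big)\frac{\kappa^2\varepsilon^2}{\delta^6}. \tag{18}$$

*With any other mixing thermostat, Eq. (18) holds whenever a stationary state with finite second moments exists.*

The proof is in Appendix C. For a harmonic system Eq. (17) is just the stability condition, and Eq. (18) says $m=\pi$. For these thermostats, the configurational exactness of Ref. [3] is thus the case $\varepsilon=0$.

To restore the time interval, take $\mathbf M=\beta=1$. Let $\alpha_0$, $L_0$ and $\omega_{\max}^2=\sup\|U''\|$ refer to the unscaled potential. Under Eq. (17) with $\delta=1-\omega_{\max}^2\Delta t^2/4>0$,

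$$D(m|\pi)\le\Big(\frac8{\alpha_0}+\Delta t^2\Big)\frac{\kappa^2L_0^2\,(d+1)^2\,\Delta t^4}{(1-\omega_{\max}^2\Delta t^2/4)^6}. \tag{19}$$

### 4. Comparison with the "side" and "end" schemes

**Theorem 4.** *Assume (U), and use the Andersen or Langevin thermostat with the same $a\in[0,1)$ for all coordinates. Every stationary state of the "side" or "end" scheme with finite second moments satisfies, in physical units,*

$$\langle x\cdot\nabla U\rangle-\frac d\beta\ \ge\ \frac{\Delta t^2}{4}\langle\nabla U^T\mathbf M^{-1}\nabla U\rangle. \tag{20}$$

*Neither scheme is exact for any potential satisfying (U).*

*Proof.* Half a thermostat step turns a stationary state of the "side" scheme into one of the "end" scheme with the same $m$ [3]. It suffices to treat the latter, which reads

$$q=v-F(x),\qquad x'=x+2q,\qquad u'=q-F(x'),\qquad v'\sim T(u',\cdot).$$

Consider one coordinate. We have $\langle qx\rangle=a\langle ux\rangle-\langle xF\rangle$ and $\langle qx'\rangle=\langle ux\rangle+\langle xF\rangle$. Their sum is $\langle x'^2-x^2\rangle/2=0$, so $\langle ux\rangle=0$. Their difference then gives $\langle xF\rangle=\langle q^2\rangle$.

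Also, $\langle q^2\rangle=\langle(v-F)^2\rangle=\langle(u+F)^2\rangle$ and $\langle vF\rangle=a\langle uF\rangle$. Eliminating $\langle uF\rangle$ and summing over coordinates yields

$$\langle x\cdot F\rangle-d=\langle|F|^2\rangle+\frac{a+b}{1+a}\big(\langle|u|^2\rangle-d\big).$$

The heat $(1-b)(\langle|u|^2\rangle-d)/2$ is nonnegative by Appendix A.4. This proves Eq. (20).

If $m=\pi$, the second moments are finite by Appendix A.4. The left side of Eq. (20) is then zero and the right side is positive, a contradiction. ∎

## V. Examples

### 1. Weak anharmonicity and small time intervals

Use the Andersen or Langevin thermostat with fixed $a_i$. In the following two limits, Theorems 2 and 3 determine the exact order of the weighted virial error $Q$.

**a) Weak anharmonicity at any stable time interval.** Let $U=x^TAx/2+gV$, where $0<A<1$ and $V\in C^2$ has a bounded, nonconstant Hessian. For small $g$, Theorem 3 gives $Q=O(g^2)$ and $D(m|\pi)=O(g^2)$. Hence $m$ tends in total variation to the Gaussian distribution belonging to $g=0$. The function $J_k/g$ is bounded and independent of $g$, so Fatou's lemma gives $\liminf\mathcal A/|g|>0$. Therefore $Q$ is exactly of order $g^2$. The weighted virial is always correct to first order in the anharmonicity and never to second order.

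**b) Small time intervals.** Fix a nonquadratic $C^3$ potential with bounded second and third derivatives, whose canonical distribution satisfies a logarithmic Sobolev inequality. Theorem 3 gives $Q=O(\Delta t^6)$ and $m\to\pi$ in total variation. For a unit vector $k$, the function $J_k/\Delta t^3$ converges boundedly to a multiple of a third directional derivative of $U$. Theorem 2 then shows that $Q$ is exactly of order $\Delta t^6$.

### 2. Path integral molecular dynamics

Our results allow a different thermostat parameter for each staging bead, as used in Ref. [3]. The springs of the ring polymer are harmonic, so they do not contribute to $J_k$, $\Omega$ or $L$. Suppose the effective potential satisfies (U). By Theorem 1(c), the "middle" scheme with the Andersen or Langevin thermostat gives the exact bead distribution if and only if the physical potential is harmonic and $\Delta t$ is stable for the ring polymer.

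### 3. Anharmonic potentials on a ring that are sampled exactly

One might expect anharmonicity to rule out exactness in every setting. This is false. Take $d=1$ and

$$T(u,dv)=t(u,v)\,dv,\qquad t(u,v)=\big(1-\tfrac12\sin u\,\sin v\big)\varphi(v). \tag{21}$$

This kernel is the average of a complete resampling and another $\varphi$-preserving kernel, so it is mixing with $\theta=1/2$. It depends on neither the position nor the potential.

**Theorem 5.** *There are uncountably many pairs $(k,U)$, where $k>0$ and $U$ is a smooth, even, nonconstant potential of period $2\pi/k$ and mean zero, with the following property. On the ring of length $2\pi/k$, the "middle" scheme with the thermostat of Eq. (21) has a unique stationary state, and its $x$-marginal is exactly $e^{-U}/Z$.*

The proof, in Appendix D, is a bifurcation argument, and the potentials it produces have small amplitude. Undoing Eq. (1) gives examples for any prescribed mass, temperature and time interval.

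## VI. Concluding remarks

Under (U), the harmonic exactness of the "middle" scheme with the Andersen or Langevin thermostat characterizes harmonic potentials. The reason is that the weighted virial error equals the dissipated heat, and the heat vanishes only for linear forces. Under the additional hypotheses of Theorems 2 and 3, this error lies between the squares of two measures of anharmonicity, and the error of the whole configurational distribution is bounded too. The time interval may be arbitrarily close to the stability limit if the anharmonicity is correspondingly small.

The constant $\kappa$ grows as the thermostat step weakens. For $\Delta t\to0$ at fixed friction, Eq. (19) is therefore weaker than the expansions of Ref. [10]. Nosé–Hoover chains are not mixing in our sense and are not covered, nor are singular potentials. We do not know whether Theorem 1(c) holds on $\mathbb R^d$ for every mixing thermostat, or whether its periodic analogue holds for the Andersen and Langevin thermostats. Theorem 5 shows that it fails if both extensions are made together.

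## Appendix A. The stationary state and its entropy balance

### 1. Density and uniqueness

Let $P$ denote $\mathcal T$ followed by $R$. Each of these preserves a measure equivalent to Lebesgue measure, so $P$ preserves absolute continuity. By (U), $G$ is a diffeomorphism on a ball $O$ around $x_*$. Put $V=2G(O)$, an open set.

Start from any $(x,y)$. By (T2), the law of the next $y$ dominates a measure with positive density on $V-y$. A second thermostat step then produces a nonzero absolutely continuous component in $(x,y)$. If a stationary law had a singular part, applying $P^2$ would strictly increase the mass of its absolutely continuous part. Stationary laws are therefore absolutely continuous.

The same domination shows that $r$ has a positive density almost everywhere on $V-y_0$ whenever $y_0\in\operatorname{supp}r$. Fix $z\in V$ and apply this again to the point $z-y_0$ of the support. The density is then positive almost everywhere on $y_0+V-z$, a neighborhood of $y_0$ of fixed size. So it is positive almost everywhere on $\mathbb R^d$. By (T2), $\mu_+$ and $\mu_-=R\mu_+$ are equivalent to Lebesgue measure.

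If there were two distinct stationary laws, the positive and negative parts of their difference would be stationary and mutually singular. This is impossible.

### 2. Entropy balance

Let $Z_-$ and $Z_+$ be the states before and after one thermostat step in stationarity. Let $\rho_\pm$ be their Lebesgue densities, and put $g_\pm=d\mu_\pm/d\mu_0$ and $\ell_\pm=\log\rho_\pm(Z_\pm)$. Then

$$\Lambda:=\log g_-(Z_-)-\log g_+(Z_+)=\ell_--\ell_++\tfrac12(|u|^2-|v|^2).$$

Since $\mathcal T$ preserves $\mu_0$, we have $\mathbb Ee^{-\Lambda}\le\int g_+\,d\mu_0=1$. So the negative parts of $\Lambda$ and of $\ell_--\ell_+$ are integrable.

The variables $\ell_\pm$ have the same law, because $R$ preserves volume. Clamp each of them to $[-N,N]$. The difference of the clamped variables has mean zero, and its positive and negative parts increase to those of $\ell_--\ell_+$. By monotone convergence, $\ell_--\ell_+$ is integrable with mean zero. Thus $\Lambda$ is integrable and $\mathbb E\Lambda=Q$. Jensen's inequality gives $Q\ge0$.

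Now condition on the event $B_N=\{g_-(Z_-)\le N\}$. The conditional laws $\mu_\pm^N$ have bounded densities with respect to $\mu_0$ and a common $y$-marginal $r_N$. They satisfy $\mu_+^N=\mu_-^N\mathcal T$. By Gibbs' inequality, $D(\mu_+^N|\mu_0)\ge\mathbb E[\log g_+(Z_+)|B_N]$. Hence

$$D(\mu_-^N|\mu_0)-D(\mu_+^N|\mu_0)\le\mathbb E[\Lambda|B_N]-\log\mathbb P(B_N).$$

By the chain rule, the left side is unchanged when $\mu_0$ is replaced by $\mu_0^N=\varphi(x-y)\,dx\,r_N(dy)$. Applying (T1) at each $y$ shows that it is at least $(1-\theta)D(\mu_-^N|\mu_0^N)$. Let $N\to\infty$. Joint lower semicontinuity of relative entropy gives $(1-\theta)D_-\le Q$.

It follows that $D_+\le\theta D_-<\infty$ and $Q=\mathbb E\Lambda=D_--D_+$. Finally,

$$(\sqrt{D_-}+\sqrt{D_+})^2\le(1+\sqrt\theta)^2D_-\le\kappa Q.$$

This proves Proposition 1. ∎

### 3. Moments when the marginal is exact

Suppose $m=\pi$ for the Andersen or Langevin thermostat. Along a stationary trajectory, $u_{n+1}=v_n-2F(x_{n+1})$. Let $B=\{|u_0|\le K\}$. By Eq. (4),

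$$\|\mathbf 1_Bu_{n+1}\|_2\le\sqrt\theta\,\|\mathbf 1_Bu_n\|_2+\sqrt d+2\langle|F|^2\rangle_\pi^{1/2}.$$

So $\limsup_n\|\mathbf 1_Bu_n\|_2\le C$, with $C$ independent of $K$. Stationarity gives $\langle\min(|u|^2,N)\rangle\le C^2+N\,\mathbb P(B^c)$. Letting $K\to\infty$ and then $N\to\infty$ shows that $u$, and hence $p=u+F$, is square integrable.

### 4. The "end" scheme

Here the thermostat keeps $x$, and the volume-preserving Verlet map takes the place of $R$. The map $v\mapsto x'=x+2v-2F(x)$ is affine and invertible, so the argument of A.1 gives absolute continuity. The first two paragraphs of A.2 then apply with $\mu_0=m\otimes\varphi$ and give $\langle|u|^2-|v|^2\rangle\ge0$. The argument of A.3 applies with $u_{n+1}=v_n-F(x_n)-F(x_{n+1})$.

## Appendix B. Proof of the lower bound

Identify measures with their densities and put $\eta=\sqrt{\kappa Q}$. The inequality $\int(\sqrt\mu-\sqrt{\mu'})^2\le D(\mu|\mu')$, together with $\mu_-=R\mu_+$ and Eq. (9), gives

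$$\|\sqrt{\mu_0}-\sqrt{R\mu_0}\|_2\le\sqrt{D_-}+\sqrt{D_+}\le\eta.$$

If $f(x,s)$ is odd in $s$, then $\int f\,d\mu_0=\frac12\int f\,d(\mu_0-R\mu_0)$. By the Cauchy–Schwarz inequality this is at most $\eta\|f\|_{L^2(\mu_0)}$. Multiplying $f$ by $\mathbf 1_B(x)\operatorname{sign}n_x(f)$, we obtain for every measurable set $B$

$$\int_B|n_x(f)|\,dx\le\eta\,\|\mathbf 1_Bf\|_{L^2(\mu_0)}. \tag{22}$$

Fix $|k|\le1$ and let $S=\{|k\cdot F|\le1\}$. We integrate the absolute value of Eq. (13) over $S$. Under $\mu_0$ we have $s=\zeta-k\cdot F(x)$, where $\zeta=k\cdot(x-y)$ is a centered Gaussian of variance at most 1.

On $S\pm k$ we have $|k\cdot F|\le2$, so $\|\mathbf 1_{S\pm k}\,s\|_{L^2(\mu_0)}\le3$. By Eq. (22), the two shifted terms of Eq. (13) contribute at most $6e^{3/2}\eta<27\eta$.

On $S$ we have $|s|\le|\zeta|+1$, and $|c_\pm|\le2$ everywhere. Therefore

$$|2s\cosh s+(c_--c_+)\sinh s|\le(|s|+2)e^{|s|}+(|s|-2)e^{-|s|}\le(|\zeta|+3)e^{|\zeta|+1}+1.$$

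For a standard Gaussian $\xi$,

$$\mathbb E\big[(|\xi|+3)^2e^{2|\xi|+2}\big]\le2e^2\,\mathbb E\big[(\xi+3)^2e^{2\xi}\big]=52e^4.$$

The remaining term of Eq. (13) thus contributes at most $(\sqrt{52}\,e^2+1)\eta<54.4\eta$.

Let $m_0(x)=n_x(1)$ be the $x$-marginal of $\mu_0$. Since $\cosh s\ge1$, we have shown $\int_S|J_k|\,m_0\,dx\le81.4\eta$. Moreover $|J_k|\le2$. By Pinsker's inequality, replacing $m_0$ by $m$ changes the integral by at most $\sqrt{2D_+}\le\sqrt2\,\eta$. Hence $\mathcal A\le83\eta$, which is Eq. (15).

The last assertion of Theorem 2 follows from $|\mathcal A-\mathcal A_\pi|\le2\sup_B|m(B)-\pi(B)|$. ∎

## Appendix C. Proof of the upper bound

We use two published results on the quadratic Wasserstein distance $W_2$.

- Talagrand's inequality [22] states that $W_2(\lambda,\varphi)^2\le2D(\lambda|\varphi)$.
- The second is due to Otto and Villani [23]; see also Ref. [24]. Let $U''$ be bounded and let $\pi$ have logarithmic Sobolev constant $\alpha$. Let $\lambda$ have finite second moment and $H_0=D(\lambda|\pi)<\infty$. Along the Fokker–Planck flow $\lambda_t$ started at $\lambda$, the entropy $H_t=D(\lambda_t|\pi)$ decreases continuously to zero, and

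$$W_2(\lambda,\lambda_t)\le\sqrt{2/\alpha}\,\big(\sqrt{H_0}-\sqrt{H_t}\big),\qquad W_2(\lambda,\pi)\le\sqrt{2H_0/\alpha}. \tag{23}$$

### 1. A modified energy

Let $\Phi=|x|^2/2-U$. By Eq. (17), $\delta\le\Phi''\le2$. So $G=\nabla\Phi$ is a 2-Lipschitz diffeomorphism. Its inverse is $\nabla\Phi^*$, where $\Phi^*$ is the Legendre transform, and is $\delta^{-1}$-Lipschitz. Define

$$E(x,y)=\tfrac12|x-y|^2+\Phi^*(y)-\tfrac12|y|^2.$$

Fenchel's inequality gives $E(x,y)\ge U(x)$. With $p=G(x)-y$, the reflection changes $E$ by

$$\Psi=E\circ R-E=\Phi^*(G(x)+p)-\Phi^*(G(x)-p)-2x\cdot p.$$

The Hessian of $\Phi^*$ is the inverse of that of $\Phi$, so it varies by at most $\Omega/\delta^2$. Taylor's formula about $G(x)$ gives

$$|\Psi|\le\frac{\Omega|p|^2}{2\delta^2}. \tag{24}$$

Let $z=G^{-1}(G(x)+p)$, so that $|z-x|\le|p|/\delta$. Differentiating at fixed $y$, we find

$$\nabla_x\Psi=2\Phi''(x)(z-x)-2p=2\big[F(z)-F(x)-U''(x)(z-x)\big].$$

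Only the Taylor remainder of the force appears. Consequently

$$|\nabla_x\Psi|\le h(|p|),\qquad h(\tau)=\min\{2\Omega\tau/\delta,\ L\tau^2/\delta^2\}. \tag{25}$$

### 2. The heat

Take a stationary state with finite second moments. Since $\mu_\pm$ have the same $y$-marginal, $\int E\,d\mu_--\int E\,d\mu_+=Q$. As $R$ exchanges $\mu_+$ and $\mu_-$,

$$2Q=\int\Psi\,d\mu_+-\int\Psi\,d\mu_-. \tag{26}$$

Put $\sigma=\sqrt{2\kappa Q}$. Apply Talagrand's inequality at each $y$ and use Eq. (9). This gives random variables $(x_+,x_-,y)$ with $(x_\pm,y)\sim\mu_\pm$ and $\|x_+-x_-\|_2\le\sigma$. Join $x_-$ to $x_+$ by the path

$$x_t=G^{-1}\big((1-t)G(x_-)+tG(x_+)\big),\qquad0\le t\le1.$$

Its speed is at most $2|x_+-x_-|/\delta$. Along the path, $p_t=G(x_t)-y$ is a convex combination of $p_0$ and $p_1$. Both $|p_0|$ and $|p_1|$ have the stationary law of $|p|$.

The stationary momentum $p$ is the average of an outgoing momentum and the following incoming momentum. These can be coupled to standard Gaussian vectors at $L^2$ distances at most $\sqrt{2D_+}$ and $\sqrt{2D_-}$. Hence, on an enlarged probability space, $|p|\le X+Y$ with $X,Y\ge0$ and

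$$\|X\|_2\le\sqrt d,\qquad\|X\|_4^2\le\sqrt{d(d+2)}\le d+1,\qquad\|Y\|_2\le\sigma/2.$$

By Minkowski's inequality, each $|p_t|$ admits a bound of the same form. Since $h$ is nondecreasing, $h(X+Y)\le h(2X)+h(2Y)$, and so

$$\|h(|p_t|)\|_2\le\frac{4\varepsilon}{\delta^2}+\frac{2\Omega\sigma}{\delta}.$$

Integrate Eq. (25) along the path. Eq. (26) and the Cauchy–Schwarz inequality give

$$\frac{\sigma^2}{\kappa}=2Q\le\frac{8\varepsilon\sigma}{\delta^3}+\frac{4\Omega\sigma^2}{\delta^2}.$$

By Eq. (17), the last term is at most $\sigma^2/(2\kappa)$. Thus $\sigma\le16\kappa\varepsilon/\delta^3$, which is the first bound of Eq. (18).

### 3. The configurational distribution

Write $S$ for differential entropy and $I$ for mutual information. If $y\sim r$ and $z\sim m'$ has finite second moment, then

$$D\big(\operatorname{law}(z,y)\,|\,\mu_0\big)=I(z;y)-S(m')+\tfrac12\mathbb E|z-y|^2+\tfrac d2\log2\pi. \tag{27}$$

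Since $D_+<\infty$, both $S(m)$ and $H=D(m|\pi)$ are finite.

Let $(x,p)$ be stationary and put $y_\pm=G(x)\mp p$, so that $(x,y_\pm)\sim\mu_\pm$. Let $m'$ have finite second moment and $D(m'|\pi)<\infty$. Couple $z\sim m'$ optimally with $x$, conditionally independently of $p$ given $x$. Then $I(z;y_\pm)\le I(x;y_\pm)$. The left side of Eq. (27) is nonnegative, so

$$0\le D_\pm+S(m)-S(m')+\mathbb E\big[(z-x)\cdot(x-y_\pm)+\tfrac12|z-x|^2\big].$$

Average over the two signs. The average of $x-y_\pm$ is $F(x)$. Because $U''\ge-1$, we have $(z-x)\cdot F(x)\le U(z)-U(x)+|z-x|^2/2$. Using $D_++D_-\le\kappa Q$, we obtain

$$H\le\tfrac12\kappa Q+D(m'|\pi)+W_2(m,m')^2. \tag{28}$$

Choose $m'$ on the Fokker–Planck flow from $m$ so that $D(m'|\pi)=\tau^2H$, where $\tau=2/(2+\alpha)$. By Eq. (23), the last two terms of Eq. (28) sum to at most

$$\big[\tau^2+2(1-\tau)^2/\alpha\big]H=\frac{2H}{2+\alpha}.$$

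Hence $H\le(1+2/\alpha)\kappa Q/2$. This gives the second bound of Eq. (18).

### 4. Existence

Run the scheme with the Andersen or Langevin thermostat from a fixed point. Thermostat step $n$ changes $E$ by $(|v_n|^2-|u_n|^2)/2$. In the following reflection, $p=(v_n+u_{n+1})/2$. By Eqs. (17) and (24) and the inequality $1/\kappa\le1-\theta$, that reflection changes $E$ by at most $(1-\theta)(|v_n|^2+|u_{n+1}|^2)/32$.

Sum these changes through thermostat step $N$ and use Eq. (4). Since $E\ge U$,

$$\frac{7(1-\theta)}{16}\sum_{n=0}^N\mathbb E|u_n|^2\le E_{\rm initial}-\inf U+(N+1)d.$$

Here $\inf U>-\infty$, because $U''\le1$ implies $Z\ge(2\pi)^{d/2}e^{-U(x)}$ for every $x$. The time averages of $\mathbb E|u_n|^2$ and $\mathbb E|v_n|^2$ are therefore bounded. So are those of $\mathbb E|F(x_n)|^2$ and $\mathbb E|p_n|^2$.

Next apply Eq. (23) and the logarithmic Sobolev inequality to the unit Gaussian centered at $x$. This gives

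$$|x-\langle x\rangle_\pi|\le\frac{|F(x)|+2\sqrt d}{\alpha},$$

so the time averages of $\mathbb E|x_n|^2$ are bounded as well. The chain is Feller, and the Krylov–Bogoliubov argument yields a stationary state with finite second moments. Proposition 1 gives uniqueness. ∎

## Appendix D. Construction of exactly sampled potentials on a ring

We follow Krasnosel'skii's degree argument for bifurcation, using the Leray–Schauder index formula [25]. That formula states the following. Let a compact map on a Banach space fix 0 and be Fréchet differentiable there, and suppose 1 is not an eigenvalue of the derivative. Then 0 is an isolated fixed point of index $(-1)^n$, where $n$ is the total algebraic multiplicity of the real eigenvalues greater than 1.

### 1. A fixed-point problem

Record the state $(y,u)$ just before the thermostat, with $y$ on the ring. The transition operator is

$$P_U\psi(y,u)=\int t(u,v)\,\psi\big(y+2v-2F(y+v),\ v-2F(y+v)\big)\,dv.$$

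Since $t\le2\varphi$ and $F$ is bounded, the chain is tight and has a stationary law $\mu_U$. If $\sup|U''|<1$, then $G$ is a diffeomorphism, and the two-step kernel has a positive density from every starting point. So $\mu_U$ is unique.

The configurational density is

$$m(x)=\mu_U(\psi_x),\qquad\psi_x(y,u)=\sum_{n\in\mathbb Z}t(u,\,x-y+2\pi n/k).$$

The function $\psi_x$ is bounded below by a positive constant, and each of its derivatives in $(x,y,u)$ is bounded. These bounds are uniform for $k$ in compact subsets of $(0,\infty)$.

Let $\mathcal X$ be the Banach space of even, $2\pi$-periodic $C^2$ functions of mean zero. For small $W\in\mathcal X$ put $U(x)=W(kx)$. Let $\mathcal K(k,W)$ be the function $\vartheta\mapsto-\log m(\vartheta/k)$ with its mean subtracted.

This function is even, by uniqueness and the symmetry $t(-u,-v)=t(u,v)$. The values of $\mathcal K$ are bounded in $C^3$. The law $\mu_U$, written in the angle $ky$, depends weakly continuously on $(k,W)$, by tightness and uniqueness. So $\mathcal K$ is continuous and compact as a map into $\mathcal X$. We have $\mathcal K(k,0)=0$. Every fixed point of $\mathcal K(k,\cdot)$ is a smooth potential that is sampled exactly.

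### 2. The derivative at zero

For $U=0$ the stationary law $\bar\mu$ is uniform in $y$ and Maxwellian in $u$. Since $t\ge\varphi/2$, the kernel $P_0^2$ dominates a fixed multiple of $\bar\mu$. Thus $P_0^n\psi\to\bar\mu(\psi)$ geometrically in the supremum norm.

Derivatives in $y$ commute with $P_0$, and derivatives in $u$ fall on $t$. Therefore $\chi=\sum_{n\ge0}(P_0^n\psi-\bar\mu(\psi))$ satisfies $\|\chi\|_{C^j}\le C\|\psi\|_{C^j}$ for $j=1,2$. By stationarity,

$$\mu_U(\psi)-\bar\mu(\psi)=\mu_U(P_U\chi-P_0\chi)=O(\|F\|_\infty\|\psi\|_{C^1}). \tag{29}$$

Taylor's formula gives $P_U\chi-P_0\chi=\psi_1+O(\|F\|_\infty^2\|\psi\|_{C^2})$, where

$$\psi_1(y,u)=-2\int t(u,v)\,F(y+v)\,\big[(\partial_y+\partial_u)\chi\big](y+2v,v)\,dv.$$

Applying Eq. (29) to $\psi_1$ yields

$$\mu_U(\psi)-\bar\mu(\psi)=\bar\mu(\psi_1)+O(\|F\|_{C^1}^2\|\psi\|_{C^2}).$$

With $\psi=\partial_x^j\psi_x$ for $j\le2$, this proves that $\mathcal K(k,\cdot)$ is Fréchet differentiable at 0.

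To compute the derivative, let $q$ be a positive integer multiple of $k$. Take $\psi=\int t(u,v)e^{iq(y+v)}dv$, whose stationary mean is $\langle e^{iqx}\rangle$. Let $\mathcal S=e^{iqu}\,T\,e^{iqu}$, acting on functions of $u$. With $x=y-u$ we have $P_0^{j-1}\psi=e^{iqx}\,\mathcal S^j1$, and $\partial_y+\partial_u$ is the $u$-derivative at fixed $x$. Integration by parts in $x$ and in $u$ gives

$$\bar\mu(\psi_1)=-\lambda(q)\,\overline{Ue^{iqx}},\qquad\lambda(q)=-2iq\sum_{j\ge1}\langle u\,\mathcal S^j1\rangle_\varphi,$$

where the overline is the uniform average over the ring. The derivative of $\mathcal K(k,\cdot)$ thus multiplies $\cos n\vartheta$ by $\lambda(nk)$.

### 3. The multiplier

The operator $\mathcal S$ has rank two:

$$\mathcal Sf=e^{iqu}\langle e^{iqu}f\rangle_\varphi-\tfrac12e^{iqu}\sin u\,\langle e^{iqu}\sin u\,f\rangle_\varphi.$$

The Gaussian averages needed are

$$\langle e^{iqu}\rangle_\varphi=e^{-q^2/2},\qquad\langle e^{iqu}\sin u\rangle_\varphi=ie^{-(q^2+1)/2}\sinh q,$$

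together with their derivatives in $q$. Put

$$N(q)=\frac{\sinh2q}{e^{2q^2}-1},\qquad C(q)=\langle\cos(2qu)\sin^2u\rangle_\varphi-e^{-2q^2-1}N(q)\sinh2q.$$

The inequality $\sinh z\le ze^{z^2/6}$ for $z\ge0$ gives $|C(q)|\le1/2+2/e<2$. Two applications of the rank-one inversion formula to $1-\mathcal S$ give

$$\lambda(q)=\frac{q^2}{\sinh q^2}-\frac{q\,e^{-q^2-1}\,(\cosh q-q\sinh q-qN)(\sinh q+N)}{1+C/2}. \tag{30}$$

This function is real analytic on $(0,\infty)$ and tends to 0 at infinity. As $q\to0$ we have $qN=1-q^2/3+O(q^4)$, so

$$\lambda(q)=1+\frac{q^2}{6e\,(1+C(q)/2)}+O(q^4).$$

In particular, $\lambda(q)>1$ for small $q>0$.

### 4. Bifurcation

Let $k_*=\sup\{q:\lambda(q)>1\}$, which is positive and finite. By analyticity and decay, $\lambda-1$ has finitely many zeros in $[k_*/2,\infty)$. We may therefore choose $k_*/2<k_1<k_*<k_2$ such that

- $\lambda(k_1)>1$, and $\lambda(nk_1)<1$ for all $n\ge2$;
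- $\lambda(nk_2)<1$ for all $n\ge1$.

The fixed point 0 then has index $-1$ at $k_1$ and index $+1$ at $k_2$. By homotopy invariance of the degree, every sufficiently small sphere about 0 in $\mathcal X$ contains a fixed point of $\mathcal K(k,\cdot)$ for some $k\in[k_1,k_2]$. These fixed points are nonconstant, and different spheres give different fixed points. This proves Theorem 5. ∎
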